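# A Short Proof of the Null Limit Theorem for the Projected Significance Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Song and Yuan (2026), the uniform linear expansion and Gaussian limit of their projected residual process. Treating the summands as signed measures reduces every uniform estimate to one maximal inequality for independent sums. No $U$-process theory and no expansion of the random denominator are needed. We also find that one of the original conditions contradicts the others, so that the original statement holds for a trivial reason. Our main argument does not exploit this. It replaces that condition by a bias condition that normal covariates satisfy, and keeps all other assumptions unchanged.

## 1 Introduction

Whether a group of covariates can be dropped from a nonparametric regression is a basic question of model building. Some tests estimate a distance between regression functions by local smoothing (Fan and Li, 1996; Lavergne and Vuong, 2000). Others follow Bierens (1982) and cumulate the residuals (Delgado and González Manteiga, 2001). Song and Yuan (2026), henceforth SY, modify the second approach by projecting the weight function. Their Theorem 3.1 states that estimating the regression function then has no first-order effect.

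The only earlier proof we know is that of SY, which uses more than ten lemmas. It imports the expansion of Delgado and González Manteiga and applies Hoeffding decompositions to six further $U$-processes. It also expands the reciprocal of an estimated denominator, using a uniform convergence rate.

Our proof rests on two observations. First, the process is the distribution function of a sum of signed measures, so bounds on total variation give bounds that are uniform in the index. Second, the projection does not change when the density estimate is rescaled. After leave-one-out conditioning, the denominator enters only through the ratio of the $L^1$ and $L^2$ norms of that estimate, and a crude bound on this ratio suffices.

The hypotheses need some care. SY assume that $f_{Z|X}/f_X$ is bounded, and we show in a few lines that this is incompatible with their other assumptions. That proves their theorem exactly as stated, but it says nothing about the test. Deleting the condition makes the theorem false. We therefore carry out the main argument under a replacement that can be satisfied, with the original moment, smoothness, kernel and bandwidth assumptions.

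Several tools are borrowed. The maximal inequality is the type 2 property of Vapnik–Chervonenkis classes (Pisier, 1984), and the bias calculation is that of Robinson (1988). Averaging over sample splits is a standard decoupling device (Vershynin, 2018, Section 6.1). The division into conditionally centered terms and a product of errors is familiar from Chernozhukov et al. (2018) and Shah and Peters (2020). Escanciano (2026) proves a related expansion for cross-fitted processes indexed by a reproducing kernel Hilbert space, assuming rates for the nuisance estimators.

Section 2 recalls the statistic, Section 3 states the theorem, and Section 4 concludes. Appendices A–C contain the proof. Appendix D gives examples, which the proof does not use.

## 2 Testing procedure

Let $Y$ be scalar and let $W=(X,Z)\in\mathbb R^q\times\mathbb R^p$ have density $f_W$. Put $m(X)=\mathbb E[Y|X]$ and $\epsilon=Y-m(X)$. The null hypothesis is
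$$H_0:\ \mathbb E[\epsilon|W]=0\quad\text{a.s.}$$
With $\Delta(x)=\int f_W^2(x,z)\,dz$ and $w=(x,z)$, define
$$\zeta_w(Y,W)=\epsilon f_X(X)1(X\le x)\left[1(Z\le z)-\frac{f_W(W)}{\Delta(X)}\int_{-\infty}^z f_W(X,\bar z)\,d\bar z\right].$$

The observations are $\chi_i=(Y_i,W_i)$, $i\le n$. Let $K$ and $L$ be the product kernels on $\mathbb R^q$ and $\mathbb R^p$ built from a univariate kernel $k$. For bandwidths $a$ and $b$, write
$$h=(n-1)a^q,\qquad K_{ij}=K\big((X_i-X_j)/a\big),\qquad L_b=b^{-p}L(\cdot/b).$$
The density-weighted residual $\hat\epsilon_i\hat f_X(X_i)$ and the leave-one-out estimate of $f_W(X_i,\cdot)$ are
$$u_i=\frac1h\sum_{j\ne i}K_{ij}(Y_i-Y_j),\qquad g_i=\frac1h\sum_{j\ne i}K_{ij}L_b(\cdot-Z_j).$$
The process of SY is
$$\hat R_n(w)=\frac1n\sum_{i=1}^n u_i1(X_i\le x)\left[1(Z_i\le z)-\frac{g_i(Z_i)}{\|g_i\|_2^2}\int_{-\infty}^z g_i(\bar z)\,d\bar z\right].$$
A summand with $g_i=0$ is taken to be zero.

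## 3 Theoretical results

We use the classes of Robinson (1988). The class $\mathscr K_l$ consists of the even functions $k$ of bounded variation with $\int u^ik(u)\,du=\delta_{i0}$ for $0\le i<l$ and $|k(u)|\le C(1+|u|^{l+1+\eta})^{-1}$ for some $\eta>0$.

For an integer $j$ with $j-1<\beta\le j$, a function $g$ on $\mathbb R^q$ belongs to $\mathscr L_\beta^\alpha$ if it is $j-1$ times continuously differentiable and its Taylor remainder at $x$ is at most $d(x)|y|^\beta$ for increments $y$ in a fixed ball. Here $g$, these derivatives and $d$ must have finite $\alpha$-th moments, and must be bounded if $\alpha=\infty$.

Set $\Lambda(x)=f_X^2(x)/\Delta(x)$.

**Assumption 3.1.** The observations are i.i.d. For some $\delta_1,\delta_2>0$, $\mathbb E|\epsilon|^{2+\delta_1+\delta_2}<\infty$ and $\mathbb E\Lambda(X)^{2+(4+2\delta_2)/\delta_1}<\infty$.

**Assumption 3.2.** For some $\lambda_1,\lambda_2,\tau>0$, $f_X\in\mathscr L^\infty_{\lambda_1}$, $f_{Z|X}(z|\cdot)\in\mathscr L^\infty_{\lambda_2}$ and $m\in\mathscr L^2_\tau$. Also $k\in\mathscr K_l$, where $l=\max\{\lceil\lambda_1\rceil,\lceil\lambda_2\rceil\}+\lceil\tau\rceil-1$.

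**Assumption 3.3.** $(na^{2q}b^{2p})^{-1}\log^2n+na^{2\min(\tau,\lambda_1)}+nb^{2\min(\tau,\lambda_2)}\to0$.

These are the assumptions of SY, except that their Assumption 3.2 also contains the following requirement.

**Condition R.** $\sup_{x,z}f_{Z|X}(z|x)/f_X(x)<\infty$.

SY explain that its purpose is to control the bias of the estimated denominator. Our alternative imposes such control directly. Let $\theta=1/(l+1)$, so that $|k|^\theta$ is integrable, and define
$$f_n^*(x)=a^{-q}\,\mathbb E\Big|K\Big(\frac{x-X}a\Big)\Big|^\theta,\qquad \bar g_x(z)=a^{-q}\,\mathbb E\Big[K\Big(\frac{x-X}a\Big)L_b(z-Z)\Big].$$

**Condition S.** The function $f_{Z|X}$ is bounded and, for some constant $C_0$, the inequalities
$$f_n^*(x)\le C_0f_X(x),\qquad \Delta(x)\le C_0\|\bar g_x\|_2^2\tag{3.1}$$
hold outside a set of values of $X$ that has probability $o(1/n)$.

Condition S compares nonrandom functions, and only up to a constant factor. It holds for normal and Student covariates with compactly supported or Gaussian-based kernels (Example D.1). It cannot simply be omitted (Example D.2).

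**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold, together with either Condition R or Condition S. Under $H_0$,*
$$\sup_w\Big|\hat R_n(w)-\frac1n\sum_{i=1}^n\zeta_w(\chi_i)\Big|=o_p(n^{-1/2}).\tag{3.2}$$
*Moreover, $\sqrt n\hat R_n$ converges weakly in $\ell^\infty(\mathbb R^{q+p})$ to a centered Gaussian process with covariance $\mathbb E[\zeta_w\zeta_{w'}]$.*

With Condition R this is Theorem 3.1 of SY, and that case turns out to be empty. The statistical content lies in the case of Condition S, which is proved independently.

## 4 Conclusion

The null limit of the projected process follows from leave-one-out conditioning, one maximal inequality and a bound on a ratio of norms. Uniform consistency of the denominator is unnecessary. Once Condition R is replaced by Condition S, the result covers the normal designs for which the test was intended.

## Appendix A. Some definitions

Appendices A and C work under Assumptions 3.1–3.3 and Condition S. Throughout, $n$ is large, and $C,c$ are positive constants independent of $n$ and $i$. The assumptions and Hölder's inequality give
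$$\Lambda\ge c,\quad \mathbb E[(1+\epsilon^2)\Lambda^2(X)]<\infty,\quad \mathbb EY^2<\infty,\quad \frac{\sqrt n}{hb^p}\to0,\quad n\le b^{-2l}.\tag{A.1}$$
Write $f_i=f_X(X_i)$, $\varphi_i=f_{Z|X}(\cdot|X_i)$, $\bar g_i=\bar g_{X_i}=\mathbb E[g_i|X_i]$ and $\Lambda_i=\Lambda(X_i)=\|\varphi_i\|_2^{-2}$.

**Measures.** For a finite signed measure $\mu$, let $\|\mu\|_1$ be its total variation and let $\|\mu\|_*=\sup_w|\mu(-\infty,w]|\le\|\mu\|_1$. Integrable functions are identified with measures, and expectations of measures are taken setwise. For $g\in L^1\cap L^2(\mathbb R^p)$, put
$$\Pi_i(g)=\delta_{X_i}\otimes\Big(\delta_{Z_i}-\frac{g(Z_i)}{\|g\|_2^2}\,g\Big),\qquad \rho(g)=\frac{\|g\|_1}{\|g\|_2},\qquad T_i(g)=\frac{|g(Z_i)|}{\|g\|_2},$$
all three being zero if $g=0$. Then $n\hat R_n$ is the distribution function of $\sum_iu_i\Pi_i(g_i)$, and $w\mapsto\zeta_w(\chi_i)$ is that of $\epsilon_if_i\Pi_i(\varphi_i)$. Note that
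$$\|\Pi_i(g)\|_1\le1+\rho(g)T_i(g),\qquad \|\Pi_i(\varphi_i)\|_1\le C\Lambda_i.\tag{A.2}$$

**Leaving one out.** Let $\mathcal F_i$ be generated by $X_i$ and $(\chi_j)_{j\ne i}$. Given $\mathcal F_i$, the variable $Z_i$ has the bounded density $\varphi_i$. Hence every $\mathcal F_i$-measurable function $g$, such as $g_i$, satisfies
$$\mathbb E\big[|g(Z_i)|\,\big|\,\mathcal F_i\big]\le\Lambda_i^{-1/2}\|g\|_2,\qquad \mathbb E\big[g(Z_i)^2\,\big|\,\mathcal F_i\big]\le C\|g\|_2^2.\tag{A.3}$$

**Dense and sparse indices.** Let $S_n$ be the set of $x$ for which $f_X(x)>0$, (3.1) holds and $\Lambda(x)\le\sqrt n$. Since $\mathbb E\Lambda^2(X)<\infty$, we have $n\mathbb P(X\notin S_n)\to0$. An index $i$ with $X_i\in S_n$ is called *dense* if $hf_i\ge\Lambda_i\log^2n$, and *sparse* otherwise. Let $I_i$ indicate that $i$ is dense. Then $\mathbb P(I_1=1)\to1$.

Finally, let
$$N_i=\sum_{j\ne i}|K_{ij}|^\theta,\qquad \kappa_i=\max_{j\ne i}|K_{ij}|,\qquad \gamma=\frac\theta{2-\theta}=\frac1{2l+1},$$
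and, for any $j\ne i$,
$$v_i=\frac{1(X_i\in S_n)}{a^qf_i}\,\mathbb E\big[|K_{ij}|^\theta(m(X_i)-Y_j)^2\,\big|\,X_i\big].$$
By (3.1) and Fubini's theorem,
$$\mathbb Ev_i\le2C_0\,\mathbb Em^2(X)+2\,\mathbb EY^2\int|K|^\theta\le C.\tag{A.4}$$

## Appendix B. Proof of the theorem

**Proof under Condition R.** Assumption 3.3 gives $a,b\to0$, $na^{2q}\to\infty$ and $na^{2\lambda_1}\to0$. Thus $\lambda_1>q\ge1$, and $f_X$ has a bounded gradient. Condition R gives $1/\Lambda=\int f_{Z|X}^2\,dz\le Cf_X$, so
$$\int_{\{f_X>0\}}\frac{dx}{f_X(x)}=\mathbb Ef_X^{-2}(X)\le C\,\mathbb E\Lambda^2(X)<\infty.$$
By Fubini's theorem, there is a line on which $f_X$ is not identically zero and both $f_X$ and $1(f_X>0)/f_X$ are integrable. Take a maximal interval of this line on which $f_X>0$. There $|(\log f_X)'|\le C/f_X$ is integrable, so $f_X$ is bounded away from zero. By continuity the interval is the whole line, which contradicts the integrability of $f_X$. The hypotheses are therefore never met, and the assertion holds. ∎

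**Proof under Condition S.** Let $\Omega_n$ be the event of Lemma C.2. Call a random measure $A$ *negligible* if $\mathbb E[1_{\Omega_n}\|A\|_*]=o(\sqrt n)$. Decompose $u_i=\hat f_i\epsilon_i+\beta_i+r_i$, where $\hat f_i=\int g_i$,
$$\beta_i=\mathbb E[a^{-q}K_{ij}(m(X_i)-Y_j)|X_i],\qquad r_i=\frac1{n-1}\sum_{j\ne i}\psi_{ij},$$
and $\psi_{ij}=a^{-q}K_{ij}(m(X_i)-Y_j)-\beta_i$. On $\Omega_n$,
$$\sum_iu_i\Pi_i(g_i)-\sum_i\epsilon_if_i\Pi_i(\varphi_i)=A_0+A_1+A_2+A_3+A_4,$$
where
$$
\begin{aligned}
A_0&=\sum_{i\text{ sparse}}u_i\Pi_i(g_i),&
A_1&=\sum_i\epsilon_i\big[I_i\hat f_i\Pi_i(g_i)-f_i\Pi_i(\varphi_i)\big],\\
A_2&=\sum_iI_i\beta_i\Pi_i(g_i),&
A_3&=\sum_iI_ir_i\big[\Pi_i(g_i)-\Pi_i(\bar g_i)\big],\\
A_4&=\sum_iI_ir_i\Pi_i(\bar g_i).
\end{aligned}
$$
For (3.2), it suffices to show that each term is negligible.

*The term $A_0$.* Let $U_i=h^{-1}\sum_{j\ne i}|K_{ij}|^\theta|Y_i-Y_j|$. Since $\gamma+\theta\le1$, we have $|u_i|\le C\kappa_i^\gamma U_i$. By (A.2) and Lemma C.2(ii), on $\Omega_n$ each sparse index satisfies
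$$\|u_i\Pi_i(g_i)\|_1\le\frac{C\,U_i\big(1+\Lambda_i^{1/2}T_i(g_i)\big)}{b^p\log^2n}.$$
Put $\sigma_i^2=\mathbb E[\epsilon_i^2|X_i]$ and use $|Y_i-Y_j|\le|\epsilon_i|+|m(X_i)-Y_j|$. Conditioning first on $\mathcal F_i$, we obtain from (A.3), (3.1) and Cauchy–Schwarz that
$$\mathbb E\big[U_i\big(1+\Lambda_i^{1/2}T_i(g_i)\big)\,\big|\,X_i\big]\le Cf_i\big(\sigma_i\Lambda_i^{1/2}+v_i^{1/2}\big).$$
A sparse index has $f_i<\Lambda_i\log^2n/h$. Therefore, by (A.1) and (A.4),
$$\mathbb E[1_{\Omega_n}\|A_0\|_*]\le\frac{Cn}{hb^p}\,\mathbb E\big[\sigma_1\Lambda_1^{3/2}+\Lambda_1v_1^{1/2}\big]\le\frac{Cn}{hb^p}=o(\sqrt n).$$

*The term $A_1$.* Given $W_1,\dots,W_n$, the errors are independent, and they are centered by $H_0$. Lemma C.1 gives
$$\frac1n\mathbb E[1_{\Omega_n}\|A_1\|_*^2]\le C\,\mathbb E\big[1_{\Omega_n}\epsilon_1^2\|I_1\hat f_1\Pi_1(g_1)-f_1\Pi_1(\varphi_1)\|_1^2\big].$$
The integrand tends to zero in probability by Lemma C.3. It is at most $C\epsilon_1^2\Lambda_1^2$, because on $\Omega_n\cap\{I_1=1\}$ Lemma C.2(i) gives
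$$\|\hat f_1\Pi_1(g_1)\|_1\le\|g_1\|_1+\rho(g_1)^2|g_1(Z_1)|\le C\Lambda_1.$$
Dominated convergence shows that $A_1$ is negligible.

*The term $A_2$.* Let $I_i'$ indicate that $i$ is dense and $0<\rho(g_i)\le C\Lambda_i^{1/2}$, with the constant of Lemma C.2(i). Then $I_i'$ is $\mathcal F_i$-measurable and $1_{\Omega_n}I_i\le I_i'$. By (A.2) and (A.3), $I_i'\,\mathbb E[\|\Pi_i(g_i)\|_1|\mathcal F_i]\le C$. Hence Lemma C.4 gives
$$\mathbb E[1_{\Omega_n}\|A_2\|_*]\le Cn\,\mathbb E|\beta_1|=o(\sqrt n).$$

*The term $A_3$.* Suppose $I_i'=1$. Put $e_i=g_i-\bar g_i$ and $D_i=g_i/\|g_i\|_2^2-\bar g_i/\|\bar g_i\|_2^2$. Expanding the square gives the identity
$$\|D_i\|_2=\frac{\|e_i\|_2}{\|g_i\|_2\|\bar g_i\|_2},$$
and the triangle inequality gives
$$\|\Pi_i(g_i)-\Pi_i(\bar g_i)\|_*\le|D_i(Z_i)|\,\|g_i\|_1+\frac{|\bar g_i(Z_i)|}{\|\bar g_i\|_2^2}\|e_i\|_*.$$
Apply (A.3) and the bound $\|\bar g_i\|_2\ge cf_i\Lambda_i^{-1/2}$ from (3.1). This yields
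$$\mathbb E\big[\|\Pi_i(g_i)-\Pi_i(\bar g_i)\|_*\,\big|\,\mathcal F_i\big]\le\frac C{f_i}\big(\Lambda_i^{1/2}\|e_i\|_2+\|e_i\|_*\big).$$
Both $r_i$ and $e_i$ are $\mathcal F_i$-measurable, and given $X_i$ they are sums of independent centered terms. For $X_i\in S_n$,
$$\mathbb E[r_i^2|X_i]\le\frac{Cf_iv_i}h,\qquad \mathbb E[\|e_i\|_2^2|X_i]\le\frac{Cf_i}{hb^p},\qquad \mathbb E[\|e_i\|_*^2|X_i]\le\frac{Cf_i}h.$$
The first two are variance bounds, and the third follows from Lemma C.1. By Cauchy–Schwarz the factor $f_i$ cancels, leaving
$$\mathbb E[1_{\Omega_n}\|A_3\|_*]\le\frac{Cn}{hb^{p/2}}\,\mathbb E\big[(v_1\Lambda_1)^{1/2}\big]=o(\sqrt n).$$

*The term $A_4$.* Put $\bar\Pi_i=I_i\Pi_i(\bar g_i)$, which depends only on $W_i$. By (A.2), (A.3) and Lemma C.2,
$$\mathbb E[\|\bar\Pi_1\|_1|X_1]\le C,\qquad \mathbb E[\|\bar\Pi_1\|_1^2|X_1]\le CI_1\Lambda_1\le C\sqrt n.\tag{B.1}$$
Thus $\|\bar\Pi_1-\Pi_1(\varphi_1)\|_1$ is bounded in $L^2$, and by Lemma C.3 it tends to zero in mean. The projection is built so that
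$$\mathbb E[\Pi_1(\varphi_1)|X_1]=\delta_{X_1}\otimes(\varphi_1-\varphi_1)=0.$$
Consequently $\omega_n(X_1):=\|\mathbb E[\bar\Pi_1|X_1]\|_1$ is bounded by $C$ and tends to zero in probability.

The measure $(n-1)A_4=\sum_{i\ne j}\psi_{ij}\bar\Pi_i$ is four times the average, over all $J\subset\{1,\dots,n\}$, of $\sum_{i\notin J}\big(\sum_{j\in J}\psi_{ij}\big)\bar\Pi_i$. Fix $J$. Given $(\chi_j)_{j\in J}$, the terms indexed by $i$ are independent with common mean $\sum_{j\in J}\nu_j$, where $\nu_j=\mathbb E[\psi_{ij}\bar\Pi_i|\chi_j]$. Since $\mathbb E[\psi_{ij}|\chi_i]=0$, the $\nu_j$ are independent and centered, and so are the $\psi_{ij}$, $j\in J$, given $\chi_i$. Applying Lemma C.1 once in $i$ and once in $j$ gives
$$\frac1n\mathbb E\|A_4\|_*^2\le\frac Cn\,\mathbb E\big[\psi_{12}^2\|\bar\Pi_1\|_1^2\big]+C\,\mathbb E\|\nu_2\|_1^2.$$
The first term is $O(\sqrt n/h)=o(1)$, by (B.1), (A.4) and $I_1\mathbb E[\psi_{12}^2|\chi_1]\le Ca^{-q}v_1$.

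For the second, let $H_n\phi(x)=a^{-q}\mathbb E[|K((X-x)/a)|\phi(X)]$. Since $f_X$ is bounded, $H_n$ has norm at most $C$ on $L^\infty$ and, by Cauchy–Schwarz, on $L^2(\mathbb P_X)$. As $\psi_{12}$ does not involve $Z_1$,
$$\|\nu_2\|_1\le\mathbb E\big[|\psi_{12}|\omega_n(X_1)\,\big|\,\chi_2\big]\le H_n(|m|\omega_n)(X_2)+|Y_2|H_n\omega_n(X_2)+C\,\mathbb E|\beta_1|.$$
The first two terms tend to zero in $L^2$ by dominated convergence, and the third by Lemma C.4. This proves (3.2).

*Weak convergence.* Let $M=\epsilon_1f_1\Pi_1(\varphi_1)$. Then $\mathbb EM=0$ by $H_0$, and $\mathbb E\|M\|_1^2<\infty$ by (A.1) and (A.2). The measure $\Gamma(B)=\mathbb E[\|M\|_1|M|(B)]$ is finite, and it is absolutely continuous because $W$ has a density.

Cut each coordinate direction into $O(\delta^{-2})$ slabs of $\Gamma$-mass at most $\delta^2/(q+p)$. Suppose $w$ lies in the resulting cell with extreme corners $w'\le w''$, possibly infinite, and let $B=(-\infty,w'']\setminus(-\infty,w']$. Then
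$$|\zeta_w-\zeta_{w'}|\le|M|(B),\qquad \mathbb E\big[|M|(B)^2\big]\le\Gamma(B)\le\delta^2.$$
So the $L^2$ bracketing numbers of $\{\zeta_w\}$ grow polynomially in $1/\delta$. A class with $\int_0^\infty\sqrt{\log N_{[\,]}(\delta)}\,d\delta<\infty$ is Donsker (Ossiander, 1987). Together with (3.2), this completes the proof. ∎

## Appendix C. Lemmas and proofs

**Lemma C.1.** *Independent random signed measures $\mu_i$ on $\mathbb R^d$ with $\mathbb E\|\mu_i\|_1^2<\infty$ satisfy*
$$\mathbb E\Big\|\sum_i(\mu_i-\mathbb E\mu_i)\Big\|_*^2\le C_d\sum_i\mathbb E\|\mu_i\|_1^2.$$

**Proof.** The supremum may be taken over rational $w$, so it is measurable. By symmetrization, it suffices to bound $\mathbb E\|\sum_i\xi_i\mu_i\|_*^2$ for fixed $\mu_i$ and independent random signs $\xi_i$. Each $\mu_i$ is an average of point masses $c_i\delta_{t_i}$ with $|c_i|=\|\mu_i\|_1$. Jensen's inequality therefore reduces the claim to
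$$\mathbb E\sup_w\Big|\sum_i\xi_ic_i1(t_i\le w)\Big|^2\le C_d\sum_ic_i^2.$$
This is Dudley's entropy bound for the Vapnik–Chervonenkis class of orthants (van der Vaart and Wellner, 1996, Corollary 2.2.5, Lemma 2.2.7 and Theorem 2.6.4). ∎

**Lemma C.2.** *There are events $\Omega_n$, determined symmetrically by $W_1,\dots,W_n$, with $\mathbb P(\Omega_n)\to1$, on which every $X_i$ lies in $S_n$ and the following hold.*

*(i) If $i$ is dense, then $\|g_i\|_1\le Cf_i$, $\|g_i\|_2\ge cf_i\Lambda_i^{-1/2}$ and $|g_i(Z_i)|\le C$. In particular, $\rho(g_i)\le C\Lambda_i^{1/2}$.*

*(ii) If $i$ is sparse, then $\kappa_i^\gamma\rho(g_i)\le C\Lambda_i^{1/2}/(b^p\log^2n)$.*

*The bounds in (i) also hold for $\bar g_i$ whenever $X_i\in S_n$, on or off $\Omega_n$.*

**Proof.** For $X_i\in S_n$, Condition S gives $\|\bar g_i\|_1+\|\bar g_i\|_\infty\le Cf_i$ and $\|\bar g_i\|_2^2\ge cf_i^2/\Lambda_i$. This proves the last assertion.

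By Bernstein's inequality, a sum of independent terms bounded by $B$, with total variance at most $V$, deviates from its mean by more than $s$ with probability at most $2\exp\{-cs^2/(V+Bs)\}$. Given $W_i$ with $X_i\in S_n$, apply this to three sums over $j\ne i$:

| Sum | Mean | $B$ | $V$ | $s$ |
|---|---|---|---|---|
| $N_i$ | $hf_n^*(X_i)$ | $C$ | $Chf_i$ | $hf_i+\log^2n$ |
| $g_i(Z_i)$ | $\bar g_i(Z_i)$ | $C/(hb^p)$ | $C/(hb^p)$ | $1$ |
| $\langle g_i,\bar g_i\rangle$, $i$ dense | $\Vert\bar g_i\Vert_2^2$ | $Cf_i/h$ | $Cf_i\Vert\bar g_i\Vert_2^2/h$ | $\Vert\bar g_i\Vert_2^2/2$ |

The last row uses the boundedness of $f_{Z|X}$ and $\|L_b*\bar g_i\|_r\le C\|\bar g_i\|_r$ for $r=2,\infty$. In each row the probability is at most $2e^{-c\log^2n}$. So, with probability tending to one, all $X_i$ lie in $S_n$ and none of these deviations occurs. Then $N_i\le C(hf_i+\log^2n)$ and $|g_i(Z_i)|\le C$ for all $i$, and $\|g_i\|_2\ge\|\bar g_i\|_2/2$ for dense $i$. Since $\|g_i\|_1\le CN_i/h$, part (i) follows.

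For (ii), we first show that, with probability tending to one,
$$\|g_i\|_2\ge\frac{\kappa_i}{nhb^{p/2}}\quad\text{for all }i.\tag{C.1}$$
Condition on all the $X$'s, choose $j\neq i$ with $|K_{ij}|=\kappa_i$, and condition on all the $Z$'s except $Z_j$. If the inequality for $i$ fails at two values $z,z'$ of $Z_j$, subtraction gives $\|L(\cdot-y)-L\|_2<2/n$ for $y=(z-z')/b$.

The Fourier transform of $L$ is bounded away from zero near the origin, so Plancherel's theorem gives $\|L(\cdot-y)-L\|_2\ge c\min(|y|,1)$. The failing values of $Z_j$ thus form a set of diameter at most $Cb/n$. Its conditional probability is at most $C(b/n)^p=o(1/n)$. This proves (C.1), which we include in the definition of $\Omega_n$.

We may assume $\kappa_i>0$. Hölder's inequality gives $\|g\|_1^{2-\theta}\le\|g\|_2^{2-2\theta}\int|g|^\theta$. Subadditivity of $s\mapsto s^\theta$ gives $\int|g_i|^\theta\le Ch^{-\theta}N_ib^{p(1-\theta)}$. Combining these with (C.1),
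$$\kappa_i^\gamma\rho(g_i)\le C(N_ib^p)^{1/2}\big(nN_i^{1/2}\big)^\gamma.$$
For sparse $i$, we have $N_i\le C\Lambda_i\log^2n$ and $\Lambda_i\le\sqrt n$. The right side is then at most $C\Lambda_i^{1/2}b^{p/2}n^{5\gamma/4}\log^2n$. By (A.1), $n^{5\gamma/4}\log^4n\le n^{3\gamma/2}\le b^{-3p/2}$, and (ii) follows. ∎

**Lemma C.3.** *In probability, $\hat f_1\to f_1$ and $\|\Pi_1(g)-\Pi_1(\varphi_1)\|_1\to0$ for $g=g_1$ and for $g=\bar g_1$.*

**Proof.** Since $\Pi_1(f_1\varphi_1)=\Pi_1(\varphi_1)$, it suffices to show that $g-f_1\varphi_1$ tends to zero in probability in $L^2$, in $L^1$ and at the point $Z_1$.

The function $(x,z)\mapsto\bar g_x(z)$ is the convolution of $f_W\in L^2$ with an approximate identity. As $f_X$ is bounded, $\mathbb E\|\bar g_1-f_1\varphi_1\|_2^2\to0$. Also $\mathbb E\|g_1-\bar g_1\|_2^2\le C/(hb^p)\to0$. This gives convergence in $L^2$ and, by (A.3), at $Z_1$. Convergence in $L^1$ follows because
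$$\mathbb E\int_{|z|>R}|g(z)|\,dz\le C\,\mathbb E\int_{|z|>R}|L_b(z-Z)|\,dz,$$
which tends to zero as $R\to\infty$, uniformly in $b\le1$. ∎

**Lemma C.4.** $\mathbb E|\beta_1|=o(n^{-1/2})$.

**Proof.** Let $\lambda=\min(\tau,\lambda_1)\le l$ and $F_x(y)=(m(x)-m(x+y))f_X(x+y)$, so that $\beta_1=\int K(u)F_{X_1}(au)\,du$. Multiplying the Taylor expansions of $m$ and $f_X$ gives, for some $r_0>0$,
$$|F_x(y)-Q_x(y)|\le d_1(x)|y|^\lambda+1(|y|\ge r_0)\,|mf_X|(x+y).$$
Here $\mathbb Ed_1(X)<\infty$, and $Q_x$ is a polynomial of degree less than $\lambda$ with no constant term. The kernel annihilates $Q_x$, and $\int|u|^\lambda|K(u)|\,du<\infty$. Therefore
$$\mathbb E|\beta_1|\le Ca^\lambda+C\,\mathbb E|m(X)|\int_{|u|\ge r_0/a}|K(u)|\,du=O(a^\lambda),$$
which is $o(n^{-1/2})$ by Assumption 3.3. ∎

## Appendix D. Supplementary examples

**Example D.1 (designs satisfying Condition S).** Let $W$ be nondegenerate normal, let $k(u)=O(e^{-cu^2})$, and let Assumption 3.3 hold. For $|x|\le\log n$ and $|z|\le C\log n$,
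$$\Big|\log\frac{f_W(x-au,z-bv)}{f_W(x,z)}\Big|\le o(1)\,(1+|u|^2+|v|^2),$$
and the same holds for $f_X$. By dominated convergence, $f_n^*\le Cf_X$ and $\bar g_x(z)/f_W(x,z)\to1$ uniformly on this range. For large $C$, these values of $z$ carry at least half of $\Delta(x)$. Since $n\mathbb P(|X|>\log n)\to0$, Condition S holds. The same argument applies without truncation when $\log f_W$ is Lipschitz, as for the multivariate Student law.

In the normal case $\Lambda$ is constant. Assumptions 3.1–3.3 then hold, for instance, with linear $m$, normal errors, $\lambda_1=\lambda_2=\tau=p+q+1$, a kernel of the required order and $a=b=n^{-1/(2p+2q+1)}$.

**Example D.2 (Assumptions 3.1–3.3 alone do not imply (3.2)).** Take $p=q=1$, $\lambda_1=\lambda_2=\tau=3$, $a=b=n^{-1/5}$ and a continuous, compactly supported $k\in\mathscr K_5$. Let $X$ be standard normal, and let $Y$ be a random sign independent of $W$.

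Choose a smooth partition of unity $\{\pi(\cdot-j)\}_{j\in\mathbb Z}$ with $\pi=1$ on $[-1/3,1/3]$ and $\pi=0$ outside $[-2/3,2/3]$. Set
$$f_{Z|X}(z|x)=\sum_j\pi(x-j)1_{E_j}(z),$$
where the sets $E_j$ have Lebesgue measure one. Then $\Lambda\le2$, and Assumptions 3.1–3.3 hold for any such sets.

Let $D_{nj}=\sqrt n[\hat R_n(j+\frac14,\infty)-\hat R_n(j-\frac14,\infty)]$. The corresponding increment of $\zeta$ is zero almost surely, so (3.2) would imply $\sup_j|D_{nj}|=o_p(1)$. For $n$ beyond a threshold independent of $j$, the variable $D_{nj}$ has the law it would have if $Z$ were independent of $(X,Y)$ with density $1_{E_j}$.

Fix $j\ge1$, and first let $Z$ be independent of $(X,Y)$ with a density $\varphi\le1$. Then $\bar g_x$ factorizes and $L_b*\varphi\to\varphi$ in $L^2$, so Condition S holds as in Example D.1. By Theorem 3.1, $D_{nj}$ is asymptotically centered normal with variance
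$$\left(\frac{\int\varphi^3}{(\int\varphi^2)^2}-1\right)\int_{j-1/4}^{j+1/4}f_X^3(x)\,dx.$$
If $\varphi$ equals $1$ on a set of length $\delta$ and equals $\delta$ on the rest of its support, the ratio is at least $1/(4\delta)$. We can thus choose $\varphi$ and a large $n_j\ge j$ with $\mathbb P(|D_{n_jj}|>1)>1/2$.

Matching masses on a fine grid shows that $\varphi$ is a weak limit of densities $1_E$. Also, $D_{n_jj}$ is almost everywhere continuous in $Z_1,\dots,Z_{n_j}$. By the portmanteau theorem, the inequality persists for some density $1_{E_j}$. With these sets, (3.2) fails along the sequence $n_j$.
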